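\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\FE}{\mathrm{FE}}

\begin{document}

\title{\textbf{A short proof of the complexity bound for finite-difference
optimization with surrogate steps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-difference methods for derivative-free optimization can be accelerated
by cheap steps taken on a learned surrogate. Taminiau, Massart and Grapiglia
(arXiv:2502.07435) proved an $\mathcal{O}(n\epsilon^{-2})$ evaluation bound for
one such method, with a constant that improves as more surrogate steps succeed.
We give a self-contained proof of their theorem, made of one short lemma and
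one loop invariant. It counts gradient steps and surrogate steps together, and
it does without the central estimate of the original proof, which compares the
decrease of every gradient step with the true gradient. The leading constant
becomes more than three times smaller and loses its term $L^2/\sigma_{\min}$.
An example shows that this term cannot be removed from the estimate we avoid.
\end{abstract}

\section{Introduction}

We consider the unconstrained minimization of a function $f:\R^n\to\R$ that has
a finite lower bound and an $L$-Lipschitz gradient, but need not be convex.
Only values of $f$ are available, and each of them may require a simulation or
an experiment. A Derivative-Free Optimization (DFO) method \cite{LMW} is
therefore judged by how many values it uses to reach a point $x$ with
$\|\nabla f(x)\|\le\epsilon$, where $\|\cdot\|$ is the Euclidean norm.

Grapiglia \cite{G} showed that $\mathcal{O}(n\epsilon^{-2})$ values suffice for
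a method in which one adaptive parameter $\sigma\ge\sigma_{\min}$ controls both
the stepsize and the finite-difference interval. Building on an idea of Irwin
et al.\ \cite{IHGZ}, Taminiau, Massart and Grapiglia \cite{TMG25} followed each
gradient step $x_k\to x_k^+$ of this method by steps on a trained surrogate,
which cost one evaluation each. Their main theorem \cite[Theorem~2.4]{TMG25}
quantifies the resulting gain. Its proof is prepared by three lemmas, one of
which rests on four further lemmas from \cite{G}. The central estimate is
\begin{equation}\label{eq:old}
f(x_k)-f(x_k^+)\ge\frac{1}{2C_f}\|\nabla f(x_k)\|^2 .
\end{equation}
It has to cover steps accepted with $\sigma$ far below $L$, when the
approximate gradient may be very inaccurate, and so $C_f$ contains a term
$L^2/\sigma_{\min}$.

We know of no other proof of this theorem, but related methods have been
analysed since. Bian and Xie \cite{BX} report a bound of the same order for a
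surrogate-assisted method with blended directions. The work closest to ours is
\cite{TMG26}, which treats a Riemannian method with two adaptive parameters and
no surrogate steps. Its analysis splits the iterations into four classes, and
bounds the decrease of a successful iteration directly from the tests that it
has passed \cite[proof of Theorem~3.1]{TMG26}.

Here we use this last observation to reprove \cite[Theorem~2.4]{TMG25} without
\eqref{eq:old}. An accepted gradient step passes the very test imposed on
surrogate steps, with the constant $\gamma=25/2$. The two kinds of step thus
differ only in price, and one invariant of the whole run gives the termination
of the inner loops, the iteration bound and the evaluation bound together. Our
contribution is this shorter route and the better constant that it yields. The
other two ingredients are also known, and are proved again below. Lemma~\ref{lem}
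condenses \cite[Lemmas~1--2]{G}; see also \cite[Lemmas~2.2, 2.3 and~3.2]{TMG26}.
Balancing the doublings of $\sigma$ against its halvings is a classical device
\cite{CGT,NP}, used in \cite{TMG25,TMG26} as well.

Section~\ref{sec:main} states the method and contains the complete proof.
Section~\ref{sec:comp}, on which the proof does not depend, compares it with the
original one and shows that \eqref{eq:old} cannot give our constant.

\section{Complexity of the surrogate-accelerated method}\label{sec:main}

The method is Algorithm~3 of \cite{TMG25}. We write it with its surrogate
subroutine inlined, and with one running variable $\sigma$ for the quantity
called $2^i\sigma_k$ there.

\begin{mdframed}
\noindent\textbf{Algorithm 1:} Finite-difference method with surrogate steps

\medskip\noindent\textbf{Step 0.} Choose $x_0\in\R^n$,
$\sigma_0\ge\sigma_{\min}>0$ and $\epsilon,\gamma>0$. Evaluate $f(x_0)$, and put
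$v:=x_0$, $\sigma:=\sigma_0$, $k:=0$.

\medskip\noindent\textbf{Step 1 (trial).} Form the vector $g\in\R^n$ with entries
\[
g_j=\frac{f(x_k+he_j)-f(x_k)}{h},\qquad\text{where}\quad
h=\frac{2\epsilon}{5\sqrt n\,\sigma}.
\]
Test, in this order, whether
\begin{equation}\label{eq:tests}
\|g\|\ge\frac{4\epsilon}{5}\qquad\text{and}\qquad
f(x_k)-f(x_k-g/\sigma)\ge\frac{\|g\|^2}{8\sigma}.
\end{equation}
If a test fails, the trial is \emph{rejected}: put $\sigma:=2\sigma$ and repeat
Step~1. Otherwise it is \emph{accepted}: put $x_k^+:=x_k-g/\sigma$, $v:=x_k^+$
and $t_k:=0$.

\medskip\noindent\textbf{Step 2 (surrogate step).} Obtain a candidate $\hat v$
from the surrogate and evaluate $f(\hat v)$. If
\begin{equation}\label{eq:sur}
f(v)-f(\hat v)\ge\frac{\epsilon^2}{\gamma\sigma},
\end{equation}
the step is \emph{successful}: put $v:=\hat v$, $t_k:=t_k+1$ and repeat Step~2.

\medskip\noindent\textbf{Step 3.} Put $x_{k+1}:=v$,
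$\sigma:=\max\{\sigma/2,\sigma_{\min}\}$, $k:=k+1$, and return to Step~1.
\end{mdframed}

In \cite{TMG25}, the candidate $\hat v$ comes from an Armijo gradient step on a
model trained with stored data, which takes no new evaluation of $f$. We allow
any rule that returns a point without evaluating $f$, so every choice of model
and training is covered. Smoothness is needed only to show that trials are not
rejected once $\sigma$ is large.

\medskip\noindent\textbf{Assumption A1} There is $\flow\in\R$ with
$f(x)\ge\flow$ for all $x\in\R^n$.

\medskip\noindent\textbf{Assumption A2} $f$ is differentiable, and
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.

\medskip\noindent
Under A2, integrating $(\nabla f(x+sd)-\nabla f(x))^Td$ over $s\in[0,1]$ gives
the usual inequality
\begin{equation}\label{eq:taylor}
|f(x+d)-f(x)-\nabla f(x)^Td|\le\tfrac L2\|d\|^2 .
\end{equation}

\begin{lemma}\label{lem}
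Under A2, a trial with $\|\nabla f(x_k)\|>\epsilon$ and $\sigma\ge L$ is accepted.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor} with $d=he_j$, each entry of $g-\nabla f(x_k)$ has absolute
value at most $Lh/2\le\epsilon/(5\sqrt n)$. Hence
$\|g-\nabla f(x_k)\|\le\epsilon/5$, and so $\|g\|>4\epsilon/5$. By
\eqref{eq:taylor} with $d=-g/\sigma$,
\[
\sigma\bigl(f(x_k)-f(x_k-g/\sigma)\bigr)
\ge\nabla f(x_k)^Tg-\tfrac12\|g\|^2
\ge\tfrac12\|g\|^2-\tfrac{\epsilon}{5}\|g\|
\ge\tfrac14\|g\|^2. \qedhere
\]
\end{proof}

As in \cite{TMG25}, we take $\|\nabla f(x_0)\|>\epsilon$. Let $T=T(\epsilon)$ be
the first index with $\|\nabla f(x_T)\|\le\epsilon$, and let $\FE(\epsilon)$ be
the number of evaluations used to produce $x_T$, including that of $f(x_0)$. The
mean number of successful surrogate steps per iteration and the
\emph{surrogate gain} are
\[
S=\frac1T\sum_{k=0}^{T-1}t_k,\qquad
\eta(S)=\frac{1+\frac{S}{2(n+1)}}{1+S}.
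\]
The constants of \cite{TMG25} are
\[
\sigma_{\max}=2\max\{\sigma_0,2L\},\qquad
C_f=\frac{81}{8}\max\Bigl\{\sigma_{\max},\frac{L^2}{\sigma_{\min}}\Bigr\},\qquad
C_{\max}=\max\{C_f,\gamma\sigma_{\max}\}.
\]
Theorem~2.4 of that paper is inequality \eqref{eq:main} below with $C_{\max}$ in
place of
\[
C_*=\max\Bigl\{\frac{25}{8},\frac{\gamma}{4}\Bigr\}\,\sigma_{\max}.
\]
Since $C_*\le\frac{25}{81}C_{\max}$, it is contained in the following statement.

\begin{theorem}\label{thm}
Under A1 and A2, Algorithm~1 produces an iterate $x_T$ with
$\|\nabla f(x_T)\|\le\epsilon$ after finitely many steps, and
\begin{equation}\label{eq:main}
\FE(\epsilon)\le4\,\eta(S)\,(n+1)\,C_*\,(f(x_0)-\flow)\,\epsilon^{-2}
+(n+1)\log_2\frac{\sigma_{\max}}{\sigma_0}+T .
\end{equation}
\end{theorem}

\begin{proof}
Follow the run until $x_T$ is produced, or forever if this never happens. Every
trial then has $\|\nabla f(x_k)\|>\epsilon$. Call an accepted trial or a
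successful surrogate step a \emph{move}, and let $m$ and $r$ count the moves and
the rejections made so far. We claim that, after every step,
\begin{equation}\label{eq:inv}
2^{r-k}\sigma_0\le\sigma\le\frac{\sigma_{\max}}{2}
\qquad\text{and}\qquad
f(v)\le f(x_0)-m\,\frac{\epsilon^2}{2C_*}.
\end{equation}
This holds after Step~0, and only three events change the quantities involved.
\begin{itemize}
\item A rejection doubles both $2^{r-k}$ and $\sigma$. By Lemma~\ref{lem}, the
new $\sigma$ is less than $2L\le\sigma_{\max}/2$.
\item Step~3 halves $2^{r-k}$, and replaces $\sigma$ by a number between
$\sigma/2$ and $\max\{\sigma,\sigma_0\}\le\sigma_{\max}/2$.
\item A move adds one to $m$. It lowers $f(v)$ by at least
$2\epsilon^2/(25\sigma)$, by \eqref{eq:tests}, or by at least
$\epsilon^2/(\gamma\sigma)$, by \eqref{eq:sur}. Both amounts are at least
$\epsilon^2/(2C_*)$, because $\sigma\le\sigma_{\max}/2$.
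\end{itemize}
This proves \eqref{eq:inv}, which with A1 gives
\begin{equation}\label{eq:count}
m\le2C_*(f(x_0)-\flow)\,\epsilon^{-2},\qquad
r\le k+\log_2\frac{\sigma_{\max}}{\sigma_0}-1 .
\end{equation}
As $k\le m$, the counters $r$, $m$ and $k$ are bounded. One of them increases
whenever the algorithm repeats a step or returns to Step~1, so the run ends. At
that point $k=T$ and $m=(1+S)T$.

Apart from $f(x_0)$, the run has used at most $n+1$ evaluations for each of its
$T+r$ trials, and one for each of its $ST+T$ candidates. By the bound on $r$,
\[
\FE(\epsilon)\le1+(n+1)(T+r)+ST+T
\le\bigl(2(n+1)+S\bigr)T+(n+1)\log_2\frac{\sigma_{\max}}{\sigma_0}+T .
\]
Finally, $\bigl(2(n+1)+S\bigr)T=2(n+1)\,\eta(S)\,m$, and the bound on $m$ gives
\eqref{eq:main}.
\end{proof}

The last identity explains the form of the surrogate gain. A surrogate move is
charged one evaluation. A gradient move is charged $2(n+1)$, half for its own
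trial and half for the rejection that may undo the halving of $\sigma$. Then
$2(n+1)\eta(S)$ is the mean price of a move, and the leading term of
\eqref{eq:main} is this price times the bound on the number of moves.

\section{Comparison with the original analysis}\label{sec:comp}

The three preparatory lemmas of \cite{TMG25} are no longer needed. Along the
run, the termination of the surrogate loop (Lemma~2.1 there) and the bound on
$T$ (Lemma~2.3) are both read off the first inequality in \eqref{eq:count}. Of
Lemma~2.2, the bound on $\sigma$ and the termination of the trial loop come from
the same invariant, while \eqref{eq:old} is neither proved nor used. In
particular, we never estimate the error in $g$ when $\sigma<L$, and the proof
remains valid for $\sigma_{\min}=0$.

The next example shows that a more careful proof of \eqref{eq:old} could not
have removed the dependence on $\sigma_{\min}$.

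\begin{proposition}\label{prop}
For all $L,\epsilon>0$ and $\sigma_0=\sigma_{\min}>0$, there is a function
$f:\R\to\R$ satisfying A1 and A2, with $|f'(0)|>\epsilon$, such that the first
iteration from $x_0=0$ satisfies $f(x_0)-f(x_0^+)\ge|f'(x_0)|^2/(2C)$, for a
constant $C>0$, only if
\[
C\ge\frac{L^2}{50\pi^2\sigma_{\min}}.
\]
\end{proposition}

\begin{proof}
Let $\omega=5\pi\sigma_0/\epsilon$ and
\[
f(x)=-\epsilon x-L\omega^{-2}\sin(\omega x)\qquad\text{for }x\le\epsilon/\sigma_0 .
\]
Continue $f$ to the right by the quadratic with second derivative $L$ that
matches its value and slope. Then A1 and A2 hold, and
$|f'(0)|=\epsilon+L/\omega$. In the first trial $\omega h=2\pi$, so
$g=-\epsilon$. The trial point is $\epsilon/\sigma_0=5\pi/\omega$, where the
sine vanishes again. Hence the trial is accepted, with decrease exactly
$\epsilon^2/\sigma_0$. The assumed inequality now gives
$2C\ge\sigma_0(L/\omega)^2\epsilon^{-2}=L^2/(25\pi^2\sigma_0)$.
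\end{proof}

The difference is visible for the parameters used in the experiments of
\cite{TMG25}, namely $\sigma_0=1$, $\sigma_{\min}=10^{-2}$ and $\gamma=25/2$.
For $L\ge1/2$ they give $C_{\max}=1012.5\,L^2$, whereas $C_*=12.5\,L$.

\section{Concluding remarks}

We derived the evaluation bound of Taminiau, Massart and Grapiglia, under their
assumptions and for their algorithm, from an acceptance criterion
(Lemma~\ref{lem}) and one invariant \eqref{eq:inv}. Smoothness serves only to
keep $\sigma$ bounded, and all the progress is certified by tests that the
method performs anyway. The resulting bound (Theorem~\ref{thm}) holds for
arbitrary surrogate candidates, and its leading constant grows linearly with $L$
and does not involve $\sigma_{\min}$.

\end{document}
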